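# A Square-Root Law for the Width Needed by Neural Tangent Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees for gradient descent on two-layer classifiers assume that an infinite-width neural tangent model separates the data with margin $\rho$. A network with about $\rho^{-2}\log n$ hidden units inherits this margin on $n$ examples. We ask how many units are really needed. For tanh, sigmoid, softplus and swish with Gaussian initialization, in every fixed dimension, the answer is $\rho^{-1/2+o(1)}$. Above this width, the finite tangent model keeps half of the margin on the whole support of the data. Below it, a polynomial factor is lost on some one-dimensional datasets. The corresponding thresholds are $\gamma^{-1+o(1)}$ for the kernel margin $\gamma$ and $(n/\lambda_0)^{1/2+o(1)}$ for the least eigenvalue $\lambda_0$ of the neural tangent kernel. Consequently, gradient descent with a large output scale learns to any accuracy with $\rho^{-1/2+o(1)}$ units. The exponent comes from an obstacle problem in the complex half-plane.

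## 1 Introduction

Nitanda, Chinot and Suzuki (2019) showed that gradient descent on the logistic loss does not need a positive definite neural tangent kernel (NTK). It is enough that some map $v$ with $\|v(\theta)\|\le1$ satisfies
$$y\,\mathbb E_{\theta\sim\mu_0}\big[\sigma'(\theta^\top x)\,x^\top v(\theta)\big]\ge\rho \tag{1}$$
on the support of the data. Here $\sigma$ is the activation and $\mu_0$ is the initialization distribution. This is their assumption (A4). It became the starting point for the theory of narrow classifiers (Ji and Telgarsky, 2020; Chen et al., 2021).

Condition (1) involves infinitely many hidden units, so it must be transferred to the $m$ units of the network. The usual transfer costs $m\gtrsim\rho^{-2}\log n$. Width is also used to keep the features stable during training, but a large output scale can do that job instead (Chizat et al., 2019). Rescaling cannot help with the transfer. This paper determines the cost of the transfer for the standard smooth activations.

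**Our contributions.** We find the critical width in every fixed dimension and show that its exponent does not depend on the dimension. We also determine, up to a constant in the exponent, how much margin survives at much smaller widths.

**Theorem 1 (Informal).** *Fix the input dimension. Let $\mu_0$ be standard Gaussian, and let $\sigma$ be tanh, sigmoid, softplus or swish. Suppose (1) holds, and let $m=\rho^{-\alpha}$ with $\rho\to0$.*

1. *If $\alpha>1/2$, then with high probability the tangent model of width $m$ separates the whole support with margin $\rho/2$.*
2. *If $\alpha<1/2$, then on some datasets its margin is at most $\rho^{1+c}$, where $c=c(\alpha)>0$.*
3. *For every $\alpha\in(0,1/2]$, its margin is at least $\rho^{O(1/\sqrt\alpha)}$. The order $1/\sqrt\alpha$ is attained by tanh in the plane.*

It follows that gradient descent with a large output scale reaches expected error $\epsilon$ with $O(\rho^{-2}\epsilon^{-2})$ iterations and $O(\rho^{-2}\epsilon^{-4})$ examples. These are the counts in the first setting of Nitanda et al. (2019). The width is now $\rho^{-1/2+o(1)}$, independently of $\epsilon$ and $n$.

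**Table 1.** Width at which the finite tangent model inherits a property of the infinite one.

| | Activation | Dimension | Property | Sufficient | Necessary |
|---|---|---|---|---|---|
| Nitanda et al. (2019) | smooth | any | margin $\rho$ | $\rho^{-2}\log n$ | – |
| Munteanu et al. (2022) | ReLU | any | margin $\rho$ | $\rho^{-2}\log n$ | $\rho^{-1}\log n$ |
| Munteanu et al. (2022) | ReLU | 2 | margin $\rho$ | $\rho^{-1}\log n$ | $\rho^{-1}\log n$ |
| Matrix Chernoff bound | Lipschitz | any | eigenvalue $\lambda_0$ | $(n/\lambda_0)\log n$ | – |
| **This work** | the four above | fixed | margin $\rho$ | $\rho^{-1/2-o(1)}$ | $\rho^{-1/2+o(1)}$ |
| **This work** | the four above | fixed | kernel margin $\gamma$ | $\gamma^{-1-o(1)}$ | $\gamma^{-1+o(1)}$ |
| **This work** | tanh, sigmoid | fixed | eigenvalue $\lambda_0$ | $(n/\lambda_0)^{1/2+o(1)}$ | $(n/\lambda_0)^{1/2-o(1)}$ |

**Related work.** The closest study is Munteanu et al. (2022), who asked for the separating width of ReLU networks. They prove that $\Omega(\rho^{-1})$ ReLU units can be necessary already in the plane. Their improvement on $\rho^{-2}$ is confined to dimension two. Our results show that smooth activations go below this linear barrier in every fixed dimension.

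Ji and Telgarsky (2020) gave an earlier ReLU lower bound of $\Omega(\rho^{-1/2})$. It uses a growing dimension and a different mechanism from ours. Telgarsky (2022) trains ReLU networks at a width quadratic in the inverse margin. Taheri and Thrampoulidis (2024) treat smooth activations and assume a margin for the finite tangent model, which is the quantity bounded here.

**Other related work.** Bach (2017) related the number of random features to leverage scores. Avron et al. (2017) observed that Gaussian random Fourier features undersample high frequencies, and that a wider sampling distribution repairs this in low dimension. The same effect underlies our lower bounds, and Proposition 1 is an analogue of their remedy. Panigrahi et al. (2020) showed that smooth activations give very small NTK eigenvalues on low-dimensional data.

Our tools come from weighted approximation theory: restricted-range inequalities (Mhaskar and Saff, 1985), weighted Fekete points (Saff and Totik, 1997), and extremal Blaschke products (Fisher and Micchelli, 1980; Tanaka and Sugihara, 2019).

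## 2 Preliminary

### 2.1 Problem Setting

Inputs lie in the unit ball of $\mathbb R^d$ and labels lie in $\{-1,1\}$. The network is
$$f_\Theta(x)=\frac\kappa m\sum_{r=1}^m a_r\sigma(\theta_r^\top x).$$
Nitanda et al. (2019) take $\kappa=m^{1-\beta}$ with $\beta\in[0,1)$. We leave $\kappa$ free, which amounts to allowing $\beta<0$. The margins below do not depend on $\kappa$.

We use their symmetric initialization. The width $m$ is even, and $m/2$ weights are drawn independently from $\mu_0$. Each is used once with $a_r=1$ and once with $a_r=-1$. Thus $f_{\Theta^{(0)}}=0$. Let $\mu_m$ be the empirical distribution of the initial weights.

Given $n$ examples from a distribution $\nu$, gradient descent is
$$\Theta^{(t+1)}=\Theta^{(t)}-\eta\nabla\mathcal L(\Theta^{(t)}),\qquad \mathcal L(\Theta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if_\Theta(x_i)}\big).$$
Progress is measured by the $L_1$-norm of the functional gradient,
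$$W(\Theta)=\frac1n\sum_{i=1}^n\big(1+e^{y_if_\Theta(x_i)}\big)^{-1}.$$

### 2.2 Tangent Margins

Write $\|\cdot\|_{p,\mu}$ for the $L_p(\mu)$-norm of a vector field, using the Euclidean norm on its values. Let $p\in\{1,2\}$, with conjugate exponent $p^*$. For a set $S$ of labeled points, define
$$\rho_p(S,\mu)=\sup_{\|v\|_{p^*,\mu}\le1}\ \inf_{(x,y)\in S}\ y\,\mathbb E_{\theta\sim\mu}\big[\sigma'(\theta^\top x)\,x^\top v(\theta)\big].$$
Put $\rho_p(S)=\rho_p(S,\mu_0)$ and $\hat\rho_p(S)=\rho_p(S,\mu_m)$. Condition (1) says that $\rho_1(\operatorname{supp}\nu)\ge\rho$, and $\rho_2$ is the kernel margin. Clearly $\rho_1\le\rho_2$ and $\hat\rho_1\le\hat\rho_2$.

For a finitely supported probability distribution $q$ on $S$, let
$$G_q(\theta)=\sum_iq_iy_i\,\sigma'(\theta^\top x_i)\,x_i.$$
The margins have the dual form (Appendix A)
$$\rho_p(S,\mu)=\inf_q\|G_q\|_{p,\mu}. \tag{2}$$
All these fields belong to the class of finite sums
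$$\mathcal G=\Big\{\theta\mapsto\sum_i\xi_i\,\sigma'(\theta^\top x_i)\,x_i\ :\ \|\xi\|_1\le1,\ \|x_i\|\le1\Big\}.$$
For such a sum, $\|G\|_{2,\mu_0}^2=\xi^\top H^\infty\xi$ and $\|G\|_{2,\mu_m}^2=\xi^\top\hat H\xi$. Here $H^\infty$ and $\hat H$ are the NTK Gram matrices at infinite width and at width $m$.

## 3 Brief Review of Sampling Arguments

The standard transfer evaluates the map $v$ of (1) at the sampled weights. The resulting average fluctuates on the scale $m^{-1/2}$, which leads to $m\gtrsim\rho^{-2}\log n$. Formula (2) lets us choose the separator after the weights are drawn. The task is then to show that no $G\in\mathcal G$ is large under $\mu_0$ and small under $\mu_m$.

The number of samples needed for this is governed by the ratio of the largest relevant value of $\|G\|^p$ to its mean. Bounding that value by a constant gives the width $(n/\lambda_0)\log n$ of the matrix Chernoff argument (see Oymak and Soltanolkotabi, 2020).

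To do better, one must know where the norm of $G$ is located. For polynomials with a Gaussian weight, the norm is concentrated on an interval determined by the degree (Mhaskar and Saff, 1985). We prove a statement of this kind for $\mathcal G$, with a radius determined by the norm itself.

## 4 Width Analysis of the Neural Tangent Model

**Assumption 1.**

**(B1)** The derivative $\sigma'$ extends holomorphically to a neighborhood of $\{\operatorname{Re}z\ne0\}\cup\{|\operatorname{Im}z|\le1\}$. For some $K\ge1$,
$$|\sigma'(z)|\le K\quad(|\operatorname{Im}z|\le1),\qquad|\sigma'(z)|\le K\frac{|z|^2}{(\operatorname{Re}z)^2}\quad(\operatorname{Re}z\ne0).$$

**(B2)** $\mu_0=\mathcal N(0,I_d)$, and $d$ is fixed.

**Remark.** The derivatives of tanh, sigmoid, softplus and swish are, respectively,
$$\cosh^{-2}z,\qquad\tfrac14\cosh^{-2}\tfrac z2,\qquad\tfrac12+\tfrac12\tanh\tfrac z2,\qquad\tfrac12+\tfrac12\tanh\tfrac z2+\tfrac z4\cosh^{-2}\tfrac z2.$$
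They satisfy (B1), because $|\cosh z|^2=\sinh^2(\operatorname{Re}z)+\cos^2(\operatorname{Im}z)$ and $|\tanh z|\le1+1/|\operatorname{Re}z|$. We call them the *standard activations*. By Cauchy's estimate, (B1) also gives $|\sigma''|\le K$ on $\mathbb R$.

Positive constants $C,c$ may change from line to line. They, and the meaning of "small $\rho$" or "large $L$", depend only on $\sigma$, $d$, $p$ and the exponents fixed in the statement.

### 4.1 Role of the Dimension in (B2)

Some restriction on $d$ is unavoidable. Fix a standard activation and $\iota\in(0,1)$. For large $n$, choose $n$ unit vectors in dimension $d=\lceil n^\iota\rceil$ whose pairwise inner products have modulus at most $d^{-1/3}$. Random vectors have this property.

We have $H^\infty_{il}=\sum_jh_j^2(x_i^\top x_l)^{j+1}$, where $h_j$ are the normalized Hermite coefficients of $\sigma'$. Some $j>3/\iota$ has $h_j\ne0$, so $H^\infty\succeq cI$ with $c$ independent of $n$. Every labeling therefore has $\rho_2^2\ge c/n$ and $\rho_1\ge\rho_2^2/K$.

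If $md/2<n$, however, the finite tangent features are linearly dependent. Labeling the points by the signs of a dependence gives $\hat\rho_p=0$. So in unrestricted dimension, no width $\rho^{-p\alpha}$ with $\alpha<1$ suffices.

### 4.2 Main Results

The first theorem holds on a single event for all datasets.

**Theorem 2 (Sufficient Width).** *Suppose Assumption 1 holds. Fix $p\in\{1,2\}$ and $\alpha>1/2$. Let $\rho$ be small and $m\ge\rho^{-p\alpha}$. With probability at least $1-\rho$, every $G\in\mathcal G$ with $\|G\|_{p,\mu_0}\ge\rho$ satisfies*
$$\|G\|_{p,\mu_m}^p\ge\tfrac12\|G\|_{p,\mu_0}^p.$$
*In particular, $\hat\rho_p(S)\ge\rho_p(S)/2$ for every $S$ with $\rho_p(S)\ge\rho$. For $p=2$, any $n$ inputs with $\lambda_{\min}(H^\infty)\ge n\rho^2$ also satisfy $\hat H\succeq H^\infty/2$.*

The exponent cannot be reduced for any standard activation, in any dimension.

**Theorem 3 (Necessary Width).** *Let $\sigma$ be a standard activation and assume (B2). Fix $p\in\{1,2\}$ and $\alpha\in(0,1/2)$. For every small $\rho$, there are a set $S$ of at most $\log^C(1/\rho)$ labeled points on a line and a distribution $q$ on $S$ with rational weights such that:*

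1. *$\rho_p(S)\ge\rho$.*
2. *For each $m\le\rho^{-p\alpha}$, with probability at least $1-\rho^c$,*
$$\hat\rho_p(S)\le\|G_q\|_{p,\mu_m}\le\rho^{1+c}.$$

*For tanh and sigmoid with $p=2$, we also have $\lambda_{\min}(H^\infty)\ge\rho^2$, while $\lambda_{\min}(\hat H)\le\rho^{2+c}$ on the same event.*

Below the threshold, the margin deteriorates gradually.

**Theorem 4 (Smaller Widths).** *Suppose Assumption 1 holds. Fix $\alpha\in(0,1/2]$ and let $\rho$ be small.*

*(i) If $m\ge\rho^{-\alpha}$, then with probability at least $1-\rho$, every $S$ with $\rho_1(S)\ge\rho$ has $\hat\rho_1(S)\ge\rho^{7/\sqrt\alpha}$.*

*(ii) Let $\sigma=\tanh$ and $d\ge2$. There is a set $S$ of labeled unit vectors with $\rho_1(S)\ge\rho$ such that, for each $m\le\rho^{-\alpha}$, with probability at least $1-\rho^\alpha$,*
$$\hat\rho_1(S)\le\hat\rho_2(S)\le\rho^{1/(21\sqrt\alpha)}.$$

The polynomial cost comes from waiting for weights in the Gaussian tail. A slightly larger initial variance removes it. In the next statement, $\rho_1$ is still defined by $\mathcal N(0,I_d)$.

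**Proposition 1.** *Suppose Assumption 1 holds, let $\rho$ be small, and put $L=\log(1/\rho)$. Draw the initial weights from $\mathcal N(0,LI_d)$, with $m\ge L^C$. With probability at least $1-\rho$, every $S$ with $\rho_1(S)\ge\rho$ has $\hat\rho_1(S)\ge\rho L^{-C}$.*

For a large output scale, the finite kernel margin determines the speed of training. Part (i) below follows the argument of Nitanda et al. (2019).

**Proposition 2.** *Assume (B1). Let $\kappa\ge4T$ and $\eta=m/(2K^2\kappa^2)$, and condition on the initialization.*

*(i) Suppose $\hat\rho_2(\operatorname{supp}\nu)\ge\gamma>0$ and $T\ge\gamma^{-2}$. Some $t<T$ has $W(\Theta^{(t)})\le4K/(\gamma\sqrt T)$. With probability at least $1-\delta$ over the sample, this iterate satisfies*
$$\mathbb P_\nu\big[Yf_{\Theta^{(t)}}(X)\le0\big]\le\frac C{\gamma\sqrt T}+C\sqrt{\frac{T+\log(2/\delta)}n}.$$

*(ii) If the training set has empirical distribution $q$ and $T<\|G_q\|_{2,\mu_m}^{-2}/64$, then $W(\Theta^{(t)})>1/4$ for all $t\le T$.*

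Substituting the preceding margin bounds gives the following.

**Corollary 1.** *Suppose Assumption 1 holds, and take $\kappa$ and $\eta$ as in Proposition 2.*

*(i) Assume (1) with small $\rho$, and let $m\ge\rho^{-\alpha}$ for a fixed $\alpha>1/2$. For all $\epsilon,\delta\in(0,1)$, with probability at least $1-\rho-\delta$, gradient descent reaches expected error $\epsilon$ within $T$ iterations when*
$$T=\lceil C\rho^{-2}\epsilon^{-2}\rceil,\qquad n\ge C\epsilon^{-2}\big(T+\log(2/\delta)\big).$$
*For a fixed $\alpha\in(0,1/2]$, the same holds with $T=\lceil C\rho^{-14/\sqrt\alpha}\epsilon^{-2}\rceil$.*

*(ii) Let $\sigma$ be standard, fix $\iota\in(0,1)$, and consider training sets with kernel margin at least a small $\gamma$. If $m\ge\gamma^{-1-\iota}$, then with high probability $W\le1/4$ is reached on all of them in $O(\gamma^{-2})$ iterations. If $m\le\gamma^{-1+\iota}$, then on one of them, with high probability, it is not reached within any horizon $T\le\gamma^{-2-c}$.*

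### 4.3 Proof Idea

Suppose $\|G\|_{p,\mu_0}^p=e^{-L}$, and ignore powers of $L$. Smoothness gives $\|G(\theta)\|^p\le e^{-L+\|\theta\|^2/2}$. Along a ray, each component $g$ of $G$ is holomorphic and essentially bounded in the right half-plane. So $-p\log|g|$ behaves like a nonnegative superharmonic function lying above the obstacle $L-t^2/2$ on the positive axis.

The least such function touches the obstacle exactly on $(0,\sqrt L]$. At the free boundary $\sqrt L$, the Gaussian density is of order $e^{-L/2}$. This is the source of the square root. The next proposition makes the upper bound precise.

**Proposition 3.** *Suppose Assumption 1 holds and fix $\iota>0$. For large $L$, every $G\in\mathcal G$ with $\|G\|_{p,\mu_0}^p=e^{-L}$ satisfies*
$$\|G(\theta)\|^p\le L^Ce^{-L+\|\theta\|^2/2}\quad\text{for all }\theta,\qquad\int_{\|\theta\|^2>(1+\iota)L}\|G\|^p\,d\mu_0\le e^{-(1+c)L}.$$

Slightly more than $e^{L/2}$ Gaussian samples fill this ball densely, which gives Theorem 2.

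For Theorem 3, exhibiting one extremal field is not enough, because (2) requires a lower bound for every $q$. We build the dataset from a Blaschke product that supplies both a stable interpolation formula and a small field. For points $t_1,\dots,t_k>0$, write
$$B(t)=\prod_{j=1}^k\frac{t-t_j}{t+t_j},\qquad B_j(t)=\prod_{i\ne j}\frac{t-t_i}{t+t_i},\qquad w(t)=e^{-t^2/(2p)}.$$

**Proposition 4.** *For large $L$, there are distinct $t_1,\dots,t_k\in[4,\sqrt{2L}]$, with $k\le CL^{5/2}$, such that:*

*(i) $w|B|\le e^{-L/p}$ on $[4,\infty)$.*

*(ii) $w(t_j)|B_j(t_j)|\ge e^{-L/p}$ for every $j$.*

*(iii) For each fixed $\zeta\in(0,1)$, at least $cL$ of the $t_j$ exceed $\sqrt{\zeta L}$.*

The inputs correspond to the solutions of $B^2=-1$. Interpolation at the $t_j$ and (ii) bound the infinite-width margin from below. A network below the critical width has no weights near the outer zeros in (iii). Moving those zeros inward produces a field that is smaller by a factor $e^{-cL}$ at all sampled weights.

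## 5 Conclusion

In fixed dimension, with a standard smooth activation, the separability assumption with margin $\rho$ uses only $\rho^{-1/2+o(1)}$ Gaussian hidden units. This exponent is optimal. The same free boundary determines the width needed for the kernel margin and for the least NTK eigenvalue.

The results are asymptotic in the margin. The training guarantees use a large output scale, and the lower bounds do not cover training that moves far from initialization. Two open questions are the exact trade-off below the critical width and the behavior of the exponent when $d$ grows with $\log(1/\rho)$.

# Appendix

## A Dual Form of the Margins

The infimum over $S$ in the definition of $\rho_p(S,\mu)$ equals $\inf_q\mathbb E_\mu[G_q^\top v]$. This pairing is bilinear and separately continuous. The unit ball of $L_{p^*}(\mu;\mathbb R^d)$ is convex and weak-* compact. Sion's minimax theorem therefore lets us exchange the supremum and the infimum, which proves (2).

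The supremum is attained, since an infimum of weak-* continuous functions is upper semicontinuous. ∎

## B Auxiliary Results

We use three classical facts. The last two are in Ransford (1995, Section 3.6).

- **Markov's polynomial inequality.** A polynomial $P$ of degree at most $k$ satisfies $\max_I|P'|\le2k^2|I|^{-1}\max_I|P|$ on an interval $I$.
- **Extended maximum principle.** Let a subharmonic function on a subdomain of a half-plane be bounded above. If its upper limit is at most $M$ at all but finitely many boundary points, counting $\infty$, then it is at most $M$.
- **Removable points.** A continuous function that is superharmonic off one point is superharmonic.

Let $\mathbb B_R$ be the closed ball of radius $R$ centered at the origin, with $\mathbb B_\infty=\mathbb R^d$. For $G\in\mathcal G$, put
$$\psi_G(\theta)=\|G(\theta)\|e^{-\|\theta\|^2/(2p)},\qquad\text{so that}\qquad\|G\|_{p,\mu_0}^p=(2\pi)^{-d/2}\int\psi_G^p\,d\theta.$$

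**Lemma 1.** *Let $t_0$ be real and $I=[t_0-\frac18,t_0+\frac18]$. If $g$ is holomorphic with $|g|\le A$ on $|z-t_0|<1$, then for every integer $k\ge1$,*
$$\max_I|g'|\le8k^2\big(\max_I|g|+A4^{-k}\big).$$

*Proof.* The Taylor polynomial $P$ of degree $k$ at $t_0$ satisfies $|g-P|\le A4^{-k}/3$ on $|z-t_0|\le1/4$. Hence $|g'-P'|\le8A4^{-k}/3$ on $I$. Apply Markov's inequality to $P$. ∎

**Lemma 2.** *Let $G\in\mathcal G$, $R\in[1,\infty]$, $L\ge2$ and $M\ge e^{-L}$. If $\psi_G\le M$ on $\mathbb B_R$, then $\psi_G$ is $CL^2M$-Lipschitz on $\mathbb B_R$.*

*Proof.* Put $\Gamma(\theta)=G(\theta)e^{-\theta^\top\theta/(2p)}$. For real $\theta$ and real unit vectors $u,u'$, the function $z\mapsto u'^\top\Gamma(\theta+zu)$ is holomorphic and bounded by $2K$ on $|\operatorname{Im}z|\le1$. Lemma 1 with $k=\lceil L\rceil$ gives $\|\partial_u\Gamma(\theta)\|\le CL^2M$ whenever $\theta$ and $\theta+u/4$ lie in $\mathbb B_R$.

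Write $\theta=\|\theta\|u_0$ with $u_0$ a unit vector. Every unit $u$ with $u^\top u_0\le-1/2$ is admissible. Any unit vector $u_1$ is the difference of $u_1-3u_0$ and $-3u_0$, and both point in admissible directions. So all directional derivatives are at most $CL^2M$. ∎

We next introduce the comparison function. For $0<R\le\sqrt L$, let $h_{L,R}=\operatorname{Re}F$, where
$$F(t)=\frac2\pi\Big[\Big(L-\frac{t^2}2\Big)\arcsin\frac Rt+\frac R2\sqrt{t^2-R^2}\Big],\qquad t\in\mathbb C\setminus[-R,R].$$
We use principal branches and $\sqrt{t^2-R^2}=t\sqrt{1-R^2/t^2}$. Differentiation gives
$$F'(t)=\frac2\pi\Big[-t\arcsin\frac Rt+\frac{R(t^2-L)}{t\sqrt{t^2-R^2}}\Big]. \tag{3}$$
For real $t\ge R$, let $D_{L,R}(t)=h_{L,R}(t)-(L-t^2/2)$. It obeys the scaling
$$D_{L,R}(t)=L\,D_{1,R/\sqrt L}(t/\sqrt L). \tag{4}$$

**Lemma 3.** *The function $h=h_{L,R}$ extends continuously to $\{\operatorname{Re}t\ge0\}\setminus\{0\}$ and has the following properties.*

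*(a) It equals $L-t^2/2$ on $(0,R]$ and vanishes on the imaginary axis. Also, $0\le h(t)\le L(1-\frac2\pi|\arg t|)$.*

*(b) $h(t)\ge LR/(\pi t)$ for real $t\ge R$.*

*(c) It is superharmonic on $\operatorname{Re}t>0$.*

*(d) If $R=\sqrt L$, then $D_{L,R}$ is positive and increasing on $(R,\infty)$. If $R<\sqrt L$, it is negative immediately to the right of $R$.*

*Proof.* On either side of the slit $(0,R]$, the arcsine has real part $\pi/2$ and the square root is imaginary. On the imaginary axis, both are imaginary. This gives continuity and the boundary values. The function $h$ is bounded near $0$, and $F(t)=O(1/|t|)$ at infinity.

The maximum principle on the slit half-plane gives $0\le h\le L$. Applying it in each quadrant gives the last bound in (a). Since $h\ge L/2$ on the slit, it also gives $h\ge\frac L\pi\operatorname{Re}\arcsin(R/t)$, which proves (b).

On the upper side of the slit, $\arcsin(R/t)=\pi/2-i\operatorname{arcosh}(R/t)$ and $\sqrt{t^2-R^2}=i\sqrt{R^2-t^2}$. By (3), the upward normal derivative of $h$ is
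$$-\operatorname{Im}F'=-\frac2\pi\Big[t\operatorname{arcosh}\frac Rt+\frac{R(L-t^2)}{t\sqrt{R^2-t^2}}\Big]\le0.$$
Since $h(\bar t)=h(t)$, the distributional Laplacian of $h$ is nonpositive along the open slit. The tip is removable, so (c) follows.

Finally, $D_{L,R}(R)=0$ and
$$D_{L,R}'(t)=\frac2\pi\Big[t\arccos\frac Rt+\frac{R(t^2-L)}{t\sqrt{t^2-R^2}}\Big].$$
This is positive when $R=\sqrt L$. It tends to $-\infty$ as $t\downarrow R$ when $R<\sqrt L$. ∎

**Lemma 4.** *Let $G\in\mathcal G$, $L\ge2$, $0<R\le\sqrt L$ and $A\ge1$. If $\psi_G^p\le Ae^{-L}$ on $\mathbb B_R$, then*
$$\|G(\theta)\|^p\le CAL^4e^{-h_{L,R}(\|\theta\|)}\qquad(\theta\ne0).$$

*Proof.* Fix real unit vectors $u,u'$ and put $g(z)=u'^\top G(zu)$. By (B1), $g$ is holomorphic on $\operatorname{Re}z>0$. It satisfies $|g|\le4KL^2$ in the sector $|\arg z|\le\pi/2-1/L$.

In this sector with $(0,R]$ removed, $p\log|g|+h_{L,R}$ is subharmonic and bounded above. On the slit it is at most $\log A$. On the two edges it is at most $\log(16K^2L^4)+1$, by Lemma 3(a). Apply the extended maximum principle, then take the supremum over $u'$. ∎

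**Lemma 5.** *Fix $\zeta,\iota>0$ and $j\ge1$. Let $R^2=\zeta L$, and partition $\mathbb R^d$ into a grid of cubes of side $\tau=L^{-j}$. Let $L$ be large and $m\ge e^{R^2/2+\iota L}$. With probability at least $1-e^{-L}$, every cube $Q$ meeting $\mathbb B_R$ and every $G\in\mathcal G$ satisfy*
$$\int_Q\|G\|^p\,d\mu_m\ge\tfrac45(2\pi)^{-d/2}\tau^d\inf_Q\psi_G^p.$$

*Proof.* There are at most $L^C$ such cubes. Each contains, in expectation, at least $L^{-C}e^{\iota L}$ of the $m/2$ independent weights. Chernoff's inequality and a union bound give $\mu_m(Q)\ge\frac9{10}\mu_0(Q)$ for all of them, with the stated probability.

Since $R\tau\to0$, the Gaussian density varies by a factor $1+o(1)$ on each cube. The claim follows from $\|G\|^p=\psi_G^pe^{\|\theta\|^2/2}$. ∎

## C Proofs for the Sufficient Width

**Proof of Proposition 3.** Let $M=\max\psi_G$. If $M\ge e^{-L/p}$, Lemma 2 shows that $\psi_G\ge M/2$ on a ball of radius $cL^{-2}$. Hence $e^{-L}\ge cL^{-2d}M^p$. In either case $M^p\le L^Ce^{-L}$, which is the first claim.

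Now apply Lemma 4 with $R=\sqrt L$. For $\|\theta\|\ge\sqrt L$, it gives
$$\psi_G(\theta)^p\le L^C\exp\big(-L-D_{L,\sqrt L}(\|\theta\|)\big).$$
By Lemma 3(d) and (4), $D_{L,\sqrt L}(t)\ge cL$ for $t^2\ge(1+\iota)L$. The region $(1+\iota)L<\|\theta\|^2\le4L$ has volume at most $L^C$, so it contributes at most $L^Ce^{-(1+c)L}$. The rest contributes at most $K^p\mu_0(\|\theta\|^2>4L)\le L^Ce^{-2L}$. ∎

**Proof of Theorem 2.** The class $\mathcal G$ is closed under multiplication by numbers in $[0,1]$. It is therefore enough to treat $\|G\|_{p,\mu_0}=\rho$.

Put $e^{-L}=\rho^p$, $\iota=\alpha-1/2$ and $R^2=(1+\iota)L$. Then $m\ge e^{R^2/2+\iota L/2}$, so Lemma 5 applies with any fixed $j$.

By Proposition 3 and Lemma 2, $\psi_G$ is bounded by $L^C\rho$ and is $L^C\rho$-Lipschitz. Thus $\psi_G^p$ varies by at most $L^C\tau e^{-L}$ on each cube. Summing Lemma 5 over the cubes meeting $\mathbb B_R$ gives
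$$\|G\|_{p,\mu_m}^p\ge\frac45\Big(\int_{\mathbb B_R}\|G\|^pd\mu_0-L^C\tau e^{-L}\Big)\ge\frac45\big(1-e^{-cL}-L^{C-j}\big)e^{-L}.$$
Here $C$ does not depend on $j$. With $j=C+1$, the right side is at least $e^{-L}/2$ for large $L$.

The margin statement follows from (2). For the matrix statement, $\|\xi\|_1=1$ implies $\xi^\top H^\infty\xi\ge\lambda_{\min}(H^\infty)/n\ge\rho^2$, so the first claim applies to every such $\xi$. ∎

**Proof of Theorem 4(i).** Take $p=1$, $L=\log(1/\rho)$, $L'=7L/\sqrt\alpha$ and $R^2=\alpha L$. Work on the event of Lemma 5 with $\tau=L^{-3}$. By (2), it suffices to show that $\|G\|_{1,\mu_m}\le e^{-L'}$ implies $\|G\|_{1,\mu_0}<\rho$.

Let $M=\max_{\mathbb B_R}\psi_G$. If $M\ge e^{-L'}$, Lemma 2 gives a ball of radius $cL^{-2}$ inside $\mathbb B_R$ on which $\psi_G\ge M/2$. This ball contains a grid cube, so $e^{-L'}\ge c\tau^dM$. In either case $M\le L^Ce^{-L'}$.

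Lemma 4 now gives $\|G(\theta)\|\le L^Ce^{-h_{L',R}(\|\theta\|)}$. By Lemma 3(a) and (b), for $0<t\le2\sqrt L$,
$$h_{L',R}(t)\ge\frac{L'\sqrt\alpha}{2\pi}\ge1.1L.$$
Therefore $\|G\|_{1,\mu_0}\le L^Ce^{-1.1L}+L^Ce^{-2L}<\rho$. ∎

**Proof of Proposition 1.** Take $p=1$, $R=2\sqrt L$ and a grid of side $L^{-3}$. Under $\mathcal N(0,LI_d)$, each cube meeting $\mathbb B_R$ has probability at least $L^{-C}$. If $m$ exceeds a large enough power of $L$, Chernoff's inequality shows that all these cubes have empirical mass at least $L^{-C}/2$, with probability at least $1-\rho$.

Suppose $\|G\|_{1,\mu_0}\ge\rho$. The complement of $\mathbb B_R$ contributes at most $\rho/2$ to this norm, so $\max_{\mathbb B_R}\psi_G\ge\rho L^{-C}$. Lemma 2, with $2L$ in place of $L$, gives a grid cube in $\mathbb B_R$ on which $\|G\|\ge\psi_G\ge\rho L^{-C}/2$. Hence $\|G\|_{1,\mu_m}\ge\rho L^{-C}$, and (2) applies. ∎

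## D Proofs for the Necessary Width

### D.1 Proof of Proposition 4

Put $\varrho=e^{-L/p}$. Over all $k\ge0$ and all $t_1,\dots,t_k\ge4$, maximize
$$V=\prod_j\frac{w(t_j)}\varrho\ \prod_{i<j}\frac{|t_i-t_j|}{t_i+t_j}.$$
Deleting a point beyond $\sqrt{2L}$ increases a nonzero $V$. On $[4,\sqrt{2L}]$, the pair factors are at most some $\lambda<1$, so $V\le\varrho^{-k}\lambda^{k(k-1)/2}\to0$ as $k\to\infty$. A maximizer therefore exists. It has $V\ge1$, and its points are distinct and lie in $[4,\sqrt{2L}]$.

Adding a point cannot increase $V$, which proves (i). Removing or moving $t_j$ cannot increase it either. Thus
$$M_j:=w(t_j)|B_j(t_j)|=\max_{t\ge4}w(t)|B_j(t)|\ge\varrho,$$
which proves (ii).

**Separation.** We have $|wB_j|\le e^{1/2}$ within distance $1$ of $[4,\infty)$. By Lemma 1, $wB_j$ is $CL^2M_j$-Lipschitz on $[4,\infty)$. It vanishes at $t_i$ for $i\ne j$. Hence $|t_i-t_j|\ge cL^{-2}$, and so $k\le CL^{5/2}$.

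**Proof of (iii).** Let $R=\sqrt{\zeta L}$ and $h=h_{L,R}$. Factor $B=B_{\rm in}B_{\rm out}$ according to whether $t_j\le R$ or $t_j>R$.

Consider the circle of radius $L^{-5}$ around an inner zero $t_j$. By the separation bound, on this circle
$$|B_j(t)|\ge(1-CL^{-3})^k|B_j(t_j)|\ge\tfrac12|B_j(t_j)|.$$
So $|B_{\rm in}(t)|\ge|B(t)|\ge L^{-C}|B_j(t_j)|$. By (ii),
$$-p\log|B_{\rm in}(t)|\le L-t_j^2/2+C\log L=h(t_j)+C\log L.$$
Inside the circle, (3) gives $|F'(t)|\le CL^{5/4}(1+|t-R|^{-1/2})$. Integrating along a radius shows that $|h(t)-h(t_j)|\le1$.

By Lemma 3(c), the function $-p\log|B_{\rm in}|-h$ is subharmonic on the right half-plane with these discs removed. It is bounded there, vanishes on the imaginary axis away from $0$, and is at most $C\log L$ on the circles. It is therefore at most $C\log L$ throughout.

For real $t\ge R+1$, part (i) gives $-p\log|B(t)|\ge L-t^2/2$. Subtracting,
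$$-p\log|B_{\rm out}(t)|\ge-D_{L,R}(t)-C\log L.$$
By Lemma 3(d) and (4), the right side is at least $cL$ on an interval $J=[c_1\sqrt L,c_2\sqrt L]$, where $\sqrt\zeta<c_1<c_2$ depend only on $\zeta$.

After rescaling by $\sqrt L$, we see that the average over $J$ of $\log\frac{t+t_j}{|t-t_j|}$ is at most $C$, uniformly in $t_j\le\sqrt{2L}$. So $B_{\rm out}$ has at least $cL$ factors. ∎

### D.2 Proof of Theorem 3

All inputs will lie on the first coordinate axis. The fields then depend only on the first coordinate of $\theta$, so we may take $d=1$.

Let $L$ be large, put $\varrho=e^{-L/p}$, and take the points of Proposition 4. For $R\in[1,\infty]$, write
$$\|g\|_{[R]}=\sup_{|\theta|\le R}|g(\theta)|e^{-\theta^2/(2p)}.$$
Replacing $g(\theta)$ by $g(v\theta)$, with $0\le v\le1$, does not increase this norm.

**Step 1: rational functions.** Put $\Pi_\pm(t)=\prod_j(t\pm t_j)$. Define monic polynomials $Z$ and $Y$ of degree $k$ by
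$$Z(t^2)=\Pi_+(t)\Pi_-(t),\qquad Y(t^2)=\tfrac12\big(\Pi_+(t)^2+\Pi_-(t)^2\big).$$
With $\omega(u)=\sum_j\arctan(u/t_j)$, we have
$$Y(-u^2)=|Z(-u^2)|\cos2\omega(u).$$
So $Y$ has $k$ simple roots $-u_i^2$, where $2\omega(u_i)=(i-\frac12)\pi$. At these roots,
$$|Y'(-u_i^2)|=|Z(-u_i^2)|\,\omega'(u_i)/u_i.$$
Since $\pi/4=\sum_j\arctan(t_j/u_k)\le\sum_jt_j/u_k$, we have $u_i\le L^C$. It follows that $\omega'(u_i)\ge L^{-C}$.

For $b\in\mathbb R^k$, define
$$\Phi_b(\theta)=\sum_{i=1}^k\frac{b_i}{\theta^2+16+u_i^2}=\frac{P_b(s)}{Y(s)},\qquad s=\theta^2+16.$$
The map $b\mapsto P_b$ is a bijection onto the polynomials of degree less than $k$, and $b_i=P_b(-u_i^2)/Y'(-u_i^2)$.

Let $\vartheta_j=\sqrt{t_j^2-16}$. Direct computation gives $Y(t_j^2)/Z'(t_j^2)=2t_j^2/B_j(t_j)$. Lagrange interpolation at the points $t_j^2$ therefore reads
$$\frac{P_b(s)}{Z(s)}=\sum_j\frac{\Phi_b(\vartheta_j)}{B_j(t_j)}\cdot\frac{2t_j^2}{s-t_j^2}.$$
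Set $s=-u_i^2$ and use Proposition 4(ii). This gives
$$\|b\|_1\le L^C\varrho^{-1}\|\Phi_b\|_{[\infty]}\qquad\text{for all }b\in\mathbb R^k. \tag{5}$$

Next fix $2\alpha<\zeta_1<\zeta_2<1$ and put $R_1=\sqrt{\zeta_1L-16}$. Let $N\ge cL$ be the number of $j$ with $t_j^2>\zeta_2L$. Define $b^*$ by
$$P_{b^*}(s)=(s-\zeta_1L)^{N-1}\prod_{t_j^2\le\zeta_2L}(s-t_j^2).$$
This polynomial is monic of degree $k-1$, so $\sum_ib_i^*=1$. It has no negative roots, so every $b_i^*$ is nonzero.

For $16\le s\le\zeta_1L$, we have $|P_{b^*}(s)/Z(s)|\le(\zeta_1/\zeta_2)^{N-1}$. Also $Z(t^2)/Y(t^2)=2B(t)/(1+B(t)^2)$. Proposition 4(i) now yields
$$\|b^*\|_1\ge1,\qquad\|\Phi_{b^*}\|_{[R_1]}\le\varrho\,e^{-cL}. \tag{6}$$

**Step 2: passing to the activation.** Put $z_i=\pi/\big(2\sqrt{16+u_i^2}\big)\in[L^{-C},1/2]$. The expansion
$$\tanh z=\sum_{l\ge1\text{ odd}}\frac{2z}{z^2+(l\pi/2)^2} \tag{7}$$
gives
$$U_b(\theta):=\frac1\theta\sum_i\frac{b_iz_i}2\tanh(z_i\theta)=\sum_{l\text{ odd}}l^{-2}\Phi_b(\theta/l).$$
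Möbius inversion gives $\Phi_b(\theta)=\sum_{l\text{ odd}}\operatorname{mob}(l)\,l^{-2}U_b(\theta/l)$, where $\operatorname{mob}$ is the Möbius function. All the sums converge absolutely. Hence, for every $R$,
$$\tfrac12\|\Phi_b\|_{[R]}\le\|U_b\|_{[R]}\le2\|\Phi_b\|_{[R]}. \tag{8}$$

Choose inputs and signed weights as in the following table. The resulting field is called $G^b$, and the last column recovers $U_b$ from it.

| $\sigma$ | Inputs | Weight of each input | $G^b$ | $U_b(\theta)$ |
|---|---|---|---|---|
| tanh | $z_i$ | $b_iz_i/2$ | $(\theta U_b)'$ | $\int_0^1G^b(v\theta)\,dv$ |
| sigmoid | $2z_i$ | $b_iz_i$ | $(\theta U_b)'$ | $\int_0^1G^b(v\theta)\,dv$ |
| softplus | $\pm2z_i$ | $b_i/4$ | $\theta U_b$ | $\int_0^1(G^b)'(v\theta)\,dv$ |
| swish | $\pm2z_i$ | $b_i/4$ | $(\theta^2U_b)'$ | $\int_0^1(1-v)(G^b)'(v\theta)\,dv$ |

In each case, the total absolute weight lies between $L^{-C}\|b\|_1$ and $\|b\|_1$. Both $G^b$ and $U_b$ are holomorphic and bounded by $C\|b\|_1$ on $|\operatorname{Im}\theta|\le1$.

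Any $g$ that is holomorphic and bounded by $A$ on this strip satisfies
$$\|g'\|_{[R]}\le CL^2\big(\|g\|_{[R]}+Ae^{-2L}\big).$$
To see this, apply Lemma 1 to $g(\theta)e^{-\theta^2/(2p)}$ with degree $\lceil2L\rceil$. The extra term $|\theta g(\theta)|e^{-\theta^2/(2p)}$ is at most $4\sqrt L\|g\|_{[R]}$ for $|\theta|\le4\sqrt L$, and at most $Ae^{-2L}$ otherwise.

Combining this estimate with the table and (8), we obtain
$$\|\Phi_b\|_{[\infty]}\le L^C\big(\|G^b\|_{[\infty]}+\|b\|_1e^{-2L}\big), \tag{9}$$
$$\|G^b\|_{[R_1]}\le L^C\big(\|\Phi_b\|_{[R_1]}+\|b\|_1e^{-2L}\big). \tag{10}$$

**Step 3: the infinite-width margin.** Give the inputs with index $i$ the label $\operatorname{sign}b_i^*$, and call the resulting set $S$.

For softplus and swish, reflecting $q$ through $x\mapsto-x$ replaces $G_q(\theta)$ by $-G_q(-\theta)$. This preserves the $L_p(\mu_0)$-norm. By convexity, it suffices to consider symmetric $q$ in (2). In all four cases, then, $G_q=G^b$ for some $b$ with $\|b\|_1\ge1$.

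By (5) and (9), $\|G^b\|_{[\infty]}\ge L^{-C}\varrho$. Lemma 2, with $2L$ in place of $L$, shows that half of this weighted maximum is attained throughout an interval of length $cL^{-2}$. Hence
$$\|G^b\|_{p,\mu_0}\ge L^{-C_0}\varrho$$
for a constant $C_0$. Given a small $\rho$, choose $L$ so that $L^{-C_0}e^{-L/p}=\rho$. Then $\rho_p(S)\ge\rho$ and $L=(1+o(1))\,p\log(1/\rho)$.

**Step 4: the finite-width margin.** Let $q$ be proportional to the absolute weights associated with $b^*$. By (6) and (10),
$$\|G_q\|_{[R_1]}\le\varrho\,e^{-cL}.$$
A sufficiently small perturbation makes $q$ rational and preserves this bound with a smaller $c$.

Let $m\le\rho^{-p\alpha}=e^{(\alpha+o(1))L}$. The probability that some initial weight lies outside $[-R_1,R_1]$ is at most $me^{-R_1^2/2}\le e^{-cL}$. Moreover,
$$\mathbb E\int_{[-R_1,R_1]}|G_q|^p\,d\mu_m\le R_1\varrho^pe^{-pcL}.$$
Markov's inequality for probabilities gives $\|G_q\|_{p,\mu_m}\le\rho^{1+c}$ with probability at least $1-\rho^c$, after reducing $c$.

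For tanh and sigmoid, Step 3 applies to every signed weight vector with $\|\xi\|_1=1$. With $p=2$, this gives $\lambda_{\min}(H^\infty)\ge\rho^2$. The vector $(q_iy_i)_i$ has squared Euclidean norm at least $1/k$. Hence $\lambda_{\min}(\hat H)\le k\rho^{2+2c}\le\rho^{2+c}$. ∎

### D.3 Proof of Theorem 4(ii)

We may take $d=2$. We use alternating labels on a regular polygon, as Munteanu et al. (2022) did for ReLU. Let $L=\log(1/\rho)$, and let $k$ be the largest odd integer with $3k^{2/3}\le L$. Put $x(\varphi)=(\cos\varphi,\sin\varphi)$ and
$$S=\{(x(\pi j/k),(-1)^j):1\le j\le2k\}.$$
Cyclic shifts of $q$ preserve $\|G_q\|_{1,\mu_0}$. By convexity, the uniform distribution attains the infimum in (2) for $\mu_0$. Its field is $G=\nabla E$, where
$$E(\theta)=\frac1{2k}\sum_j(-1)^j\tanh\big(\theta^\top x(\pi j/k)\big).$$

**Infinite width.** On the circle $\|\theta\|=t$, the $k$-th Fourier coefficient of $E$ equals that of $\tanh(t\cos\varphi)$. For $s>0$ and odd $k$, a residue calculation gives
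$$\frac1{2\pi}\int_0^{2\pi}\frac{2t\cos\varphi}{t^2\cos^2\varphi+s^2}e^{-ik\varphi}d\varphi=\frac{2(-1)^{(k-1)/2}}{\sqrt{t^2+s^2}}e^{-k\operatorname{arsinh}(s/t)}.$$
All terms of (7) thus contribute with the same sign. Keeping the first shows that the coefficient has modulus at least $2e^{-\pi k/(2t)}/(t+2)$.

Since $\|G\|\ge|\partial_\varphi E|/t$, the average of $\|G\|$ on the circle is at least $k/t$ times this quantity. Integrating over $k^{1/3}\le t\le k^{1/3}+1$ gives
$$\rho_1(S)\ge\exp\Big(-\Big(\frac{\pi+1}2+o(1)\Big)k^{2/3}\Big)\ge\rho.$$

**Finite width.** Let $R=2\sqrt{\alpha L}$. All initial weights lie in $\mathbb B_R$, except with probability at most $me^{-R^2/2}\le\rho^\alpha$.

For $\theta\in\mathbb B_R$, the function $\varphi\mapsto\sigma'(\theta^\top x(\varphi))x(\varphi)$ is holomorphic and bounded by $C$ on $|\operatorname{Im}\varphi|\le1/(2R)$. The alternating average $G(\theta)$ is the sum of its Fourier coefficients at the odd multiples of $k$. Hence $\|G(\theta)\|\le Ce^{-k/(2R)}$.

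Finally, $k/(2R)=(1+o(1))L/(12\sqrt{3\alpha})$ and $12\sqrt3<21$. ∎

## E Proofs for Gradient Descent

**Proof of Proposition 2.** The Hessian of $\mathcal L$ has norm at most $\kappa^2K^2/(4m)+\kappa K/m\le1/\eta$. So the loss never increases from its initial value $\log2$, and
$$\sum_{t<T}\|\nabla\mathcal L(\Theta^{(t)})\|^2\le\frac{2\log2}\eta. \tag{11}$$
By the Cauchy–Schwarz inequality, for $t\le T$,
$$\Delta_t:=m^{-1/2}\|\Theta^{(t)}-\Theta^{(0)}\|\le\frac{\sqrt T}{K\kappa}.$$
Let $f_t^{\rm lin}$ be the linearization at $\Theta^{(0)}$, evaluated at $\Theta^{(t)}$. On the unit ball,
$$|f_{\Theta^{(t)}}-f_t^{\rm lin}|\le\kappa K\Delta_t^2/2\le1/8. \tag{12}$$

*(i)* Let $q^{(t)}$ put mass proportional to $(1+e^{y_if_{\Theta^{(t)}}(x_i)})^{-1}$ on example $i$. Then
$$\|\nabla\mathcal L(\Theta^{(t)})\|^2=\frac{\kappa^2}mW(\Theta^{(t)})^2\cdot\frac1m\sum_r\|G_{q^{(t)}}(\theta_r^{(t)})\|^2.$$
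Each $G_q$ is $K$-Lipschitz. By (2), the last average is at least $(\gamma-K\Delta_t)^2\ge\gamma^2/4$. So (11) gives $\sum_{t<T}W(\Theta^{(t)})^2\le16K^2/\gamma^2$, which proves the first claim.

The functions $f_t^{\rm lin}$ lie in a fixed linear class with feature norm at most $K$ and weight norm at most $\sqrt T/K$. Its Rademacher complexity is at most $\sqrt{T/n}$. Apply the Rademacher generalization bound (Mohri et al., 2012) to the ramp function that falls from $1$ to $0$ on $[1/8,7/8]$. With (12), this shows that with probability at least $1-\delta$, for all $t\le T$,
$$\mathbb P_\nu[Yf_{\Theta^{(t)}}(X)\le0]\le\frac1n\#\{i:y_if_{\Theta^{(t)}}(x_i)\le1\}+C\sqrt{\frac{T+\log(2/\delta)}n}.$$
The first term is at most $(1+e)W(\Theta^{(t)})$.

*(ii)* Write $f=f_{\Theta^{(t)}}$. By (12),
$$\mathbb E_q[yf]\le\kappa\Delta_t\|G_q\|_{2,\mu_m}+\tfrac18<\tfrac14.$$
With $\Psi(z)=\log\cosh(z/2)$, the loss equals $\log2-\frac12\mathbb E_q[yf]+\mathbb E_q\Psi(f)$. It is at most $\log2$, so $\mathbb E_q\Psi(f)<1/8$.

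Since $\Psi\ge0$ and $\Psi''\le1/4$, we have $(\Psi')^2\le\Psi/2$. Therefore
$$W(\Theta^{(t)})=\tfrac12-\mathbb E_q[y\Psi'(f)]\ge\tfrac12-\sqrt{\tfrac12\mathbb E_q\Psi(f)}>\tfrac14.\qquad∎$$

**Proof of Corollary 1.** For (i), apply Proposition 2(i) with $\gamma=\rho/2$, using Theorem 2 with $p=1$ and $\hat\rho_2\ge\hat\rho_1$. For $\alpha\le1/2$, use Theorem 4(i) and $\gamma=\rho^{7/\sqrt\alpha}$ instead.

For (ii), the upper bound follows from Theorem 2 with $p=2$ and Proposition 2(i). For the lower bound, take $S$ and $q$ from Theorem 3 with $p=2$. Repeat the points of $S$ so that the empirical distribution is $q$, and apply Proposition 2(ii). ∎
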